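# NAPS: Neighborhood-Assisted Penalized Search for Two-sample Inference with Oracle Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NAPA test of Ma, Xia and Li weights two-sample $p$-values by spatial location and an auxiliary statistic. For $m$ tests and $n$ subjects, its false discovery guarantee needs $\log m=o(n^{1/8})$, boundedly many correlated neighbors, bounded and consistently estimated weights, and some strong signals. We propose a penalized search over rejection thresholds. For the comparison of means, it has the same guarantee with no assumption on the correlations, weights or signals, provided that $\log m=o\{n^{1/3}/(\log n)^{2/3}\}$. The exponent $1/3$ in our general theorem is sharp. The test attains, up to an arbitrarily small loss, the power of any oracle weighting whose discoveries far exceed its penalty. For sparse clustered signals, it can detect almost all signals when tests with bounded weights detect almost none. We also extend the guarantee for NAPA itself to the larger range of $m$ and to growing neighborhoods. The main tool is a concentration inequality for exceedance counts of non-Gaussian averages that uses only pairwise correlations.

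## 1. Introduction

Imaging studies often compare two groups of subjects at many thousands of locations. The groups usually differ in a few regions of unknown position, the noise at nearby locations is correlated, and there are far fewer subjects than locations. Genomic and environmental studies share these features.

To state the problem, let $\mathcal S$ be a lattice of $m$ points in a bounded domain of fixed dimension. We have independent samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$, and we test
$$H_0(s):\beta_1(s)=\beta_2(s)\quad\text{versus}\quad H_1(s):\beta_1(s)\ne\beta_2(s),\qquad s\in\mathcal S.$$
Let $\mathcal S_0$ and $\mathcal S_1$ be the sets of null and non-null locations. We treat them as fixed; if they are random, our results apply conditionally. Each location has a primary statistic $T(s)$ and an auxiliary statistic $U(s)$. A rejection set $\mathcal R$ has false discovery proportion $\mathrm{FDP}(\mathcal R)=|\mathcal R\cap\mathcal S_0|/\max(|\mathcal R|,1)$, whose expectation is the false discovery rate (FDR). We seek a powerful test such that, as $m\to\infty$,
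$$\limsup\mathrm{FDR}\le\alpha,\qquad \Pr(\mathrm{FDP}\le\alpha+\epsilon)\to1\quad\text{for every }\epsilon>0.\tag{1.1}$$

Weighting the $p$-values is a common way to use side information. Xia, Cai and Sun (2020) built weights from $U(s)$ in their GAP test, and Cai, Sun and Xia (2022) built them from $s$ in their LAWS test. Ma, Xia and Li (2025), henceforth MXL, used both. Their Theorem 4 proves (1.1) for NAPA under eight conditions, (C1)–(C8). Their Theorem 1 shows that oracle NAPA dominates oracle LAWS under shape restrictions on the alternative. Liang et al. (2022) and Deng, He and Zhang (2026) developed other ways to borrow from neighbors under weak dependence. Ignatiadis and Huber (2021) obtained finite-sample control from independent folds of hypotheses.

Three other lines of work are close to ours. Durand (2019), extending Ignatiadis et al. (2016), proved that maximizing the number of rejections gives asymptotically optimal weights. That result concerns a fixed number of groups, each with a positive fraction of signals. Li and Barber (2019) allowed weights chosen from a large class. Their result under dependence assumes a Gaussian copula and needs many more than $\sqrt m$ discoveries. Durand et al. (2020) and Katsevich and Ramdas (2020) gave simultaneous false discovery bounds under independence. Dependence cannot simply be ignored, since even the Benjamini–Hochberg (BH) procedure can fail for correlated two-sided Gaussian tests (Dobriban, 2026).

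In this article we propose a neighborhood-assisted penalized search (NAPS), and obtain three improvements.

1. **Error control.** NAPS satisfies (1.1) when $(\log m)^3(\log\log m)^2=o(n)$ (Theorem 2). For the comparison of means, no counterpart of (C1)–(C4) or (C6)–(C8) is needed (Proposition 2). Theorem 2 fails beyond the exponent $1/3$ (Proposition 1).
2. **Power.** The data-driven test matches every oracle threshold function that has enough discoveries per piece (Theorem 3). Under short-range dependence, a power of $\log m$ discoveries per piece is enough. The pieces are unknown, their number may grow, and the weights may be unbounded.
3. **The original algorithm.** NAPA with consistent weights satisfies (1.1) in the same range of $m$. The number of correlated neighbors need only be of smaller order than the number of rejections (Theorem 4).

Several ingredients are borrowed. Threshold surfaces appear in Lei and Fithian (2018), and we choose one by maximization as in Ignatiadis et al. (2016) and Durand (2019). Adding local bounds over disjoint regions follows Durand et al. (2020). Our null counts come from Storey (2002) and Jin (2008). Oh (2026) checks a Gaussian dependence condition from data before using learned weights. Smooth functions with stable derivative bounds are familiar from Chernozhukov, Chetverikov and Kato (2013), and Liu and Shao (2014) found the $n^{1/3}$ barrier for BH. The new step is Lemma 3. A search over polynomially many regions needs polynomially small error probabilities, which second-moment arguments do not give here. We obtain them from a martingale over the subjects, without any independence across locations.

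Section 2 defines the oracle benchmark, Section 3 gives the procedure, and Section 4 states its properties. All proofs are in the Appendix. The results are asymptotic, and we report no numerical study.

## 2. Oracle Thresholding and Power Gain

In this section we describe the rules to be searched, and then the benchmark for their power. Throughout,
$$L=\log m,\qquad \rho=\frac1{L^2\log L},\qquad G(z)=2\{1-\Phi(z)\},\qquad p(s)=G(|T(s)|).$$

### 2.1 Threshold surfaces

A function $t:\mathcal S\times\mathbb R\to[0,1]$ defines the rejection set
$$\mathcal R(t)=\{s:p(s)\le t(s,U(s))\}.$$
BH, GAP, LAWS and NAPA all have this form.

Fix constants $K\ge1$ and $M\ge2$. Let $\mathcal I$ be a nonrandom family of at most $m^K$ subsets of $\mathcal S$, such as all boxes. A *cell* is a set $\mathcal C=I\times J$, where $I\in\mathcal I$ and $J=(u,u']\cap\mathbb R$ is a nonempty interval with endpoints in the grid
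$$\{j/\sqrt L:\ j\in\mathbb Z,\ |j|\le ML\}\cup\{\pm\infty\}.$$
A *surface* is a function $t=\sum_{j=1}^q t_j1_{\mathcal C_j}$ with disjoint cells $\mathcal C_j$ and heights $t_j\in[0,1]$. We write $q(t)=q$. The ratios of the heights are unrestricted.

### 2.2 The oracle benchmark

Let $\zeta,\zeta'$ be independent standard normal variables. In the oracle setting, $(T(s),U(s))$ is distributed as $\Gamma_s=(\mu(s)+\zeta,\nu(s)+\zeta')$, where $\mu(s)=0$ on $\mathcal S_0$. Let $F_s$ be the distribution function of $G(|\mu(s)+\zeta|)$. The expected numbers of false and true discoveries are
$$V(t)=\sum_{s\in\mathcal S_0}\mathsf E\,t(s,\nu(s)+\zeta'),\qquad \Psi(t)=\sum_{s\in\mathcal S_1}\mathsf E\,F_s\{t(s,\nu(s)+\zeta')\}.$$
As in MXL, the power is $\Psi(t)$, and $\mathrm{mFDR}(t)=V(t)/\{V(t)+\Psi(t)\}$.

Since $F_s'\{G(z)\}=e^{-\mu(s)^2/2}\cosh\{\mu(s)z\}$, the function $F_s$ is concave. Hence
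$$F_s(y)\ge y,\qquad F_s(cy)\ge cF_s(y)\quad(0\le c\le1).\tag{2.1}$$
Theorem 1 of MXL also requires $yF_s'(y)$ to be nondecreasing. This fails for a normal alternative with $|\mu(s)|\ge2$, because $G(1)\cosh2>1$. We need no such restriction.

Surfaces approximate smooth oracle weights. Suppose $t=\min(1,t_0w)$, where $\log w(s,u)$ is Lipschitz with a fixed constant, and suppose $\max_s|\nu(s)|\le(M-2)\sqrt L$. Fix $\kappa\in(0,1)$, and take the infimum of $t$ over each product of a small box and a bounded grid interval. By (2.1), for large $m$ this gives a surface $t'\le t$ with
$$q(t')=O(\sqrt L),\qquad V(t')\le V(t),\qquad \Psi(t')\ge(1-\kappa)\Psi(t)-1.\tag{2.2}$$
The last term covers the event that $\nu(s)+\zeta'$ leaves the finite grid, which has probability $O(m^{-2})$.

### 2.3 An illustration

Let $0<\gamma_1<\gamma_2\le1$, $0<r\le1$ and $0\le r'\le1$. Consider the configuration
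$$\begin{gathered}|\mathcal S_1|=\lfloor m^{\gamma_1}\rfloor,\qquad \mathcal S_1\subset I\in\mathcal I,\qquad |I|\le m^{\gamma_2},\\ (\mu,\nu)=(\sqrt{2rL},\sqrt{2r'L})\ \text{ on }\mathcal S_1,\qquad \nu=0\ \text{ on }\mathcal S_0,\end{gathered}\tag{2.3}$$
where $I$ is unknown. About $m^{1-r}$ nulls have primary statistics as large as those of the signals. Only about $m^{\gamma_2-r-r'}$ of these also lie in $I$ and have comparable auxiliary statistics. Using this reduction requires unbounded weights, which (C7) of MXL excludes. Corollary 1 below makes the resulting gain precise.

## 3. Two-sample Testing Procedure

We first estimate the number of nulls in a cell. We then give the test, and specialize it to the comparison of means.

### 3.1 Estimation of local null counts

Write $\bar f(\mu)=\mathsf Ef(\mu+\zeta)$. A *null score* is a fixed step function $f=\sum_k f_k1_{E_k}$, where finitely many nondegenerate intervals $E_k$ partition some interval $[-x_1,x_1]$, such that for some $c_f>0$,
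$$\bar f(0)=1,\qquad \bar f(\mu)\ge c_f\Pr(|\mu+\zeta|\le x_1)\quad\text{for all }\mu.\tag{3.1}$$
Storey's function $1\{G(|x|)\ge\tau\}/(1-\tau)$, which underlies NAPA, is a null score. It counts part of each moderate signal as null. A modification of the Fourier construction of Jin (2008) makes this bias as small as we wish.

**Lemma 1.** *For all $\mu_0,\kappa>0$, there is a null score with $\bar f(\mu)\le\kappa$ whenever $|\mu|\ge\mu_0$.*

Fix a null score. For a cell $\mathcal C=I\times J$ and a surface $t$, put
$$\hat N(\mathcal C)=\Big[\sum_{s\in I}f(T(s))1\{U(s)\in J\}\Big]_+,\qquad \hat V(t)=\sum_jt_j\hat N(\mathcal C_j).$$
The statistic $\hat V(t)$ estimates $V(t)+B(t)$, where
$$B(t)=\sum_{s\in\mathcal S_1}\bar f(\mu(s))\,\mathsf E\,t(s,\nu(s)+\zeta')\ge0.$$

### 3.2 Multiple testing procedure

The test charges a penalty $\hat\Delta\ge1$ for each cell that it uses.

> **Algorithm 1 (NAPS).**
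>
> *Step 1.* Let $\mathcal R_0$ be the BH rejection set at level $\alpha_0=\alpha/(L\log L)$.
>
> *Step 2.* Call a surface admissible if $\hat V(t)+q(t)\hat\Delta\le\alpha|\mathcal R(t)\cup\mathcal R_0|$. Choose an admissible $\hat t$ that maximizes
> $$\hat\Psi(t)=|\mathcal R(t)\cup\mathcal R_0|-\hat V(t)-q(t)\hat\Delta.$$
>
> *Step 3.* Reject the hypotheses in $\hat{\mathcal R}=\mathcal R(\hat t)\cup\mathcal R_0$.

The surface with no cells is admissible. The maximum exists, because each height can be lowered to an observed $p$-value or to zero without changing $\mathcal R(t)$. Error control will hold for every admissible surface. One may therefore use a faster approximate search, or round kernel weights with any data-driven bandwidth to a surface and check admissibility. Only the power guarantee uses the maximization.

### 3.3 Comparison of multivariate means

Suppose $Y_{i,d}(s)$ has mean $\beta_d(s)$ and variance $\sigma_d^2(s)>0$. Let $\bar Y_d$ and $\hat\sigma_d^2$ be the sample mean and variance, with divisor $n_d$, and put $\hat v_d=\hat\sigma_d^2/n_d$. We use the same statistics as MXL:
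$$T=\frac{\bar Y_1-\bar Y_2}{(\hat v_1+\hat v_2)^{1/2}},\qquad U=\frac{\bar Y_1+(\hat v_1/\hat v_2)\bar Y_2}{(\hat v_1+\hat v_1^2/\hat v_2)^{1/2}}.\tag{3.2}$$
With $\hat\Sigma_d$ the sample correlation matrix of group $d$, a fully data-driven penalty is
$$\hat\Delta=\rho^{-1}\max_s\big|\{l:\max_d|\hat\Sigma_d(s,l)|>\rho\}\big|.\tag{3.3}$$

## 4. Theoretical Properties

We first bound the false discoveries of all surfaces at once. We then derive the error control and power of NAPS, return to NAPA, and verify the conditions for the comparison of means.

### 4.1 Uniform validity of the false discovery estimate

We use the following conditions.

**(A1)** We have $n_1\asymp n_2$. There are independent vectors $Z_{i,d}=\{Z_{i,d}(s)\}_s$, $i\le n_d$, $d=1,2$, identically distributed within each group. Their coordinates have mean zero and variance one, and $\mathsf E\exp\{|Z_{i,d}(s)|/K\}\le2$. For some nonrandom orthonormal pairs $e_1(s),e_2(s)\in\mathbb R^2$, and numbers $\mu(s),\nu(s)$ with $\mu=0$ on $\mathcal S_0$, put
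$$W(s)=(T^\circ(s),U^\circ(s))=(\mu(s),\nu(s))+\sum_{d=1}^2n_d^{-1/2}\sum_{i=1}^{n_d}Z_{i,d}(s)e_d(s).$$
For some $\delta=o(L^{-1/2})$, the event $\mathcal E$ that, at every location,
$$|T-T^\circ|\le\delta\Big(1+\frac{|T^\circ|}{\sqrt L}\Big),\qquad |U-U^\circ|\le\delta\Big(1+\frac{|T^\circ|+|U^\circ|}{\sqrt L}\Big)$$
has probability tending to one.

**(A2)** $L^3(\log L)^2=o(n)$.

Let $\Sigma_d$ be the correlation matrix of $Z_{1,d}$, and define
$$Q(\Delta)=\max_d\ \max\{c^{\mathsf T}\Sigma_dc:\ \|c\|_1\le1,\ \|c\|_\infty\le1/\Delta\}.$$

**(A3)** There is a nonrandom $\Delta\ge1$ such that $Q(\Delta)=o(L^{-2})$ and $\Pr(\hat\Delta\ge\Delta)\to1$.

We comment on each condition. At null locations, (A1) follows from the linearization in (C5) of MXL, read with uniform constants. Condition (A2) holds if $\log m=o\{n^{1/3}/(\log n)^{2/3}\}$. Condition (A3) concerns the choice of penalty and excludes no correlation matrix. Let
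$$D(x)=\max_s\big|\{l:\max_d|\Sigma_d(s,l)|>x\}\big|.$$
Separating the entries above and below $x$ gives
$$Q(\Delta)\le x+D(x)/\Delta.\tag{4.1}$$
Thus $\hat\Delta=\bar D/\rho$ satisfies (A3) for any known bound $\bar D\ge D(\rho)$. Proposition 2 shows that (3.3) satisfies (A3) without such knowledge.

**Theorem 1.** *Suppose (A1)–(A3) hold, and fix $\epsilon>0$. With probability tending to one, simultaneously for all surfaces $t$,*
$$|\mathcal R(t)\cap\mathcal S_0|\le(1+\epsilon)\hat V(t)+\epsilon q(t)\Delta,\tag{4.2}$$
$$|\hat V(t)-V(t)-B(t)|\le\epsilon\{V(t)+B(t)+q(t)\Delta\}.\tag{4.3}$$

### 4.2 Asymptotic error rate control and power of NAPS

**Theorem 2.** *Suppose (A1)–(A3) hold. Then NAPS satisfies (1.1). The same is true if $\hat t$ is any admissible surface chosen from the data.*

The theorem assumes no smoothness, no consistency of weights, and nothing about the number or strength of the signals. The exponent in (A2) cannot be raised.

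**Proposition 1.** *Suppose $n_1=n_2\to\infty$, $L/n^{1/3}\to\infty$ and $\mathcal S\in\mathcal I$. There are statistics, independent across locations, for which (A1) and (A3) hold with $\hat\Delta=1/\rho$ and the FDR of NAPS tends to one.*

We next compare the data-driven test with an arbitrary oracle surface.

**Theorem 3.** *Suppose (A1)–(A3) hold. Let $t=t_m$ be nonrandom surfaces, which may depend on all unknown parameters, such that $\Psi(t)>0$ and $q(t)\hat\Delta/\Psi(t)\to0$ in probability.*

*(a) If $V(t)+B(t)\le\alpha'\{V(t)+\Psi(t)\}$ for a constant $\alpha'<\alpha$, then for every $\epsilon>0$,*
$$\Pr\big\{|\hat{\mathcal R}\cap\mathcal S_1|\ge(1-\epsilon)\Psi(t)-B(t)\big\}\to1.$$

*(b) If $\bar f(\mu(s))\le\kappa$ on $\mathcal S_1$ and $\mathrm{mFDR}(t)\le\alpha-2\kappa$ for a constant $\kappa>0$, then*
$$\mathsf E|\hat{\mathcal R}\cap\mathcal S_1|\ge\{1-\kappa-o(1)\}\Psi(t).$$

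By Lemma 1, $\kappa$ can be made arbitrarily small if the standardized effects $|\mu(s)|$ are bounded away from zero on $\mathcal S_1$. In the setting of (2.2), the competitors then include oracle NAPA and oracle LAWS at any fixed level below $\alpha$, provided that their power is of larger order than $\sqrt L\,\hat\Delta$. The gain over such rules can be as large as possible.

**Corollary 1.** *Suppose (A1)–(A3) and (2.3) hold, and $\hat\Delta=o_P(m^{\gamma_1})$.*

*(a) If $r+r'>\gamma_2-\gamma_1$, the fraction of signals rejected by NAPS tends to one in probability.*

*(b) Suppose $r<1-\gamma_1$. Consider any test that rejects when $p(s)\le\hat t_0\hat w(s)$, with a data-driven cutoff $\hat t_0$ and data-driven weights in a fixed interval $[1/C,C]$. If the test satisfies (1.1) for some $\alpha<1$, the fraction of signals that it rejects tends to zero in probability.*

Theorem 3 says nothing when the oracle has fewer discoveries than its penalty. In particular, very strong dependence can make $\hat\Delta$ so large that NAPS returns only $\mathcal R_0$.

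### 4.3 Asymptotic error rate control of NAPA

Given estimates $\hat\pi(s)\in(0,1)$, NAPA sets $\hat w=\hat\pi/(1-\hat\pi)$ and rejects when $p(s)\le\hat t_0\hat w(s)$, where
$$\hat t_0=\sup\Big\{y\in[0,1]:\ y\sum_s\hat\pi(s)\le\alpha\max\big(1,|\{s:p(s)\le y\hat w(s)\}|\big)\Big\}.$$
Let $R$ be its number of rejections. Let $D_0$ be $D(\rho)$ computed within $\mathcal S_0$, which we may assume is nonempty.

**(A4)** We have $\max_{\mathcal S_0}|\nu(s)|=O(\sqrt L)$. There is a nonrandom $w(s,u)\in[1/K,K]$, $K$-Lipschitz in $u$, such that
$$\max_{s\in\mathcal S_0}\frac{\hat w(s)}{w(s,U(s))}\le1+o_P(1),\qquad \sum_{s\in\mathcal S_0}\mathsf Ew(s,U(s))\le\{1+o_P(1)\}\sum_{s\in\mathcal S}\hat\pi(s).$$

**Theorem 4.** *Suppose (A1) holds on $\mathcal S_0$, (A2) and (A4) hold, and $R/D_0\to\infty$ in probability. Then NAPA satisfies (1.1).*

Condition (A4) takes the place of (C1)–(C4) and (C7) in MXL. With their limiting weight $w=\pi_\tau/(1-\pi_\tau)$, it asks for uniform consistency from one side and a conservative normalizing sum. We assume it directly and do not rederive the kernel theory. The bound on $\nu$ is no restriction under their (C5), where $U(s)$ can be recentered.

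Their (C6) implies $D_0=O(1)$, and their (C8) serves to supply at least order $\sqrt L$ rejections. Theorem 4 needs only $R/D_0\to\infty$. For example, the correlations $2^{-|s-l|}$ between the $s$th and $l$th points of a line give $D_0=O(\log L)$, and they violate (C6). When $R\asymp m$, any $D_0=o(m)$ is allowed.

### 4.4 Asymptotic properties of mean comparison

**Proposition 2.** *In Section 3.3, suppose the subjects are independent and identically distributed within each group, $n_1\asymp n_2$, and (A2) holds. Suppose also that $\mathsf E\exp[|Y_{i,d}(s)-\beta_d(s)|/\{K\sigma_d(s)\}]\le2$ for all $s,d$.*

*(a) The statistics (3.2) satisfy (A1).*

*(b) The penalty (3.3) satisfies (A3). Hence NAPS satisfies (1.1) for all means and all correlation matrices.*

*(c) If $L^5(\log L)^2=o(n)$, the penalty (3.3) is at most $D(\rho/2)L^2\log L$ with probability tending to one.*

Error control therefore holds throughout (A2) with no knowledge of the dependence. A known bound on $D(\rho)$ gives a correspondingly small penalty throughout (A2) as well. For the estimated penalty, we prove this only up to the exponent $1/5$.

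## Appendix: Proofs

Constants $C$ do not depend on $m$. Where a small parameter $\eta$ appears, they do not depend on it unless written $C_\eta$. We use $G(z)\le e^{-z^2/2}$ for $z\ge0$. Lemmas 3 and 5 also apply to a subset of $\mathcal S$ on which (A1) holds, with $Q$ and $D$ computed within that subset and $m,L$ unchanged.

### A.1 Smooth counts

Call $g:\mathbb R^k\to[0,1]$ *$b$-smooth* if $g\equiv0$, or if $g$ is positive, three times continuously differentiable, and
$$|\partial_v^jg|\le(b|v|)^jg\qquad\text{for all }v\text{ and }j=1,2,3.$$
Averages of translates of $g$ are again $b$-smooth. A product of two $b$-smooth functions of separate variables is $2b$-smooth. For positive $g$ we have $|\log g(x+v)-\log g(x)|\le b|v|$. Hence, for $j=2,3$, the Taylor expansion of $g(x+v)$ to order $j-1$ has remainder at most
$$(b|v|)^je^{b|v|}g(x).\tag{A.1}$$

**Lemma 2.** *Let $(\xi_i)_{i\le n}$ and $(\xi_i')_{i\le n}$ each be independent centered vectors in $\mathbb R^k$, $k\le4$. Suppose each of these vectors $\xi$ satisfies $\mathsf E\exp(\sqrt n|\xi|/K')\le2$ for a fixed $K'$, and $\|\mathrm{Cov}\,\xi_i-\mathrm{Cov}\,\xi_i'\|\le\gamma/n$. If $g$ is positive and $b$-smooth with $b=o(\sqrt n)$, then*
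$$\Big|\log\mathsf Eg\Big(\sum_i\xi_i\Big)-\log\mathsf Eg\Big(\sum_i\xi_i'\Big)\Big|\le C(b^2\gamma+b^3/\sqrt n).$$

*Proof.* We use Lindeberg replacement. The function $g_i(v)=\mathsf Eg(v+\sum_{j<i}\xi_j+\sum_{j>i}\xi_j')$, with the two sequences taken independent, is $b$-smooth. By (A.1),
$$\frac{\mathsf Eg_i(\xi_i)}{g_i(0)}=1+\frac{\mathrm{tr}\{\nabla^2g_i(0)\,\mathrm{Cov}\,\xi_i\}}{2g_i(0)}+O(b^3n^{-3/2}),$$
and likewise for $\xi_i'$. Both ratios are $1+o(1)$, so their logarithms differ by at most $C(b^2\gamma/n+b^3n^{-3/2})$. Sum over $i$. ∎

**Lemma 3.** *Suppose (A1) and (A2) hold, $\Delta\ge1$ and $Q(\Delta)=o(L^{-2})$. Fix $c_0,c_1,\epsilon>0$. Let each $g_s$ be $b$-smooth with $b=c_0\sqrt L$, and put $H=\sum_sg_s(W(s))$. For all large $m$, uniformly in these functions,*
$$\Pr\{|H-\mathsf EH|>\epsilon(\mathsf EH+\Delta)\}\le m^{-c_1}.$$

*Proof.* Discard the zero functions and list the $n$ subjects in any order. Let $H_i$ be the conditional expectation of $\Delta+H$ given the vectors $Z$ of the first $i$ subjects. Put $k=(c_1+1)L/\log(1+\epsilon)$ and $\lambda=\pm k$. We claim that
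$$\mathsf E\{(H_i/H_{i-1})^\lambda\mid\text{first }i-1\text{ subjects}\}\le1+o(L/n),\tag{A.2}$$
with a nonrandom bound that is uniform in $i$. Iterating gives $\mathsf E(H_n/H_0)^{\pm k}\le e^{o(L)}$. Markov's inequality then gives
$$\Pr\{|\log(H_n/H_0)|>\log(1+\epsilon)\}\le2m^{-c_1-1+o(1)},$$
which proves the lemma.

To prove (A.2), condition on the first $i-1$ subjects. Let subject $i$ belong to group $d$ and have vector $Z$, and put $\xi_s=n_d^{-1/2}Z(s)e_d(s)$. Then $H_i=\Delta+\sum_sh_s(\xi_s)$ for some $b$-smooth functions $h_s$. Define
$$H^*=\Delta+\sum_sh_s(0),\qquad w_s=h_s(0)/H^*,\qquad y_s=b|\xi_s|,$$
$$1+\Theta=\frac{H_i}{H^*}=\frac\Delta{H^*}+\sum_sw_s\frac{h_s(\xi_s)}{h_s(0)}.\tag{A.3}$$
The right side is a convex combination, $w_s\le1/\Delta$, and the $s$th ratio lies in $[e^{-y_s},e^{y_s}]$.

*Moments.* Expand each $h_s$ to first order, and write $\Theta=\Theta_1+\Theta_2$. The linear part is $\Theta_1=bn_d^{-1/2}\sum_sc_sZ(s)$ with $|c_s|\le w_s$. It has mean zero and variance at most $b^2Q(\Delta)/n_d$. By (A.1), $|\Theta_2|\le\sum_sw_sy_s^2e^{y_s}$. Jensen's inequality gives $\mathsf E\Theta_2^2\le Cb^4/n^2$. Therefore
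$$k|\mathsf E\Theta|\le CL^2/n=o(1),\qquad k^2\mathsf E\Theta^2\le C\frac Ln\Big\{L^2Q(\Delta)+\frac{L^3}n\Big\}=o(L/n).\tag{A.4}$$

*Tails.* Put $\Xi=|\log(1+\Theta)|$ and $\lambda_0=\sqrt{n_d}/(Kb)$. Then $\mathsf Ee^{\lambda_0y_s}\le2$. By (A.3) and convexity of $x^{\pm\lambda_0}$, we have $\mathsf Ee^{\lambda_0\Xi}\le4$. On $\{|\Theta|>1/k\}$,
$$\Xi\ge1/(2k),\qquad (1+\Theta)^\lambda-1-\lambda\Theta\le e^{k\Xi}+k(e^\Xi-1)\le2e^{k\Xi}.$$
Let $\chi=\lambda_0/k\asymp(n/L^3)^{1/2}$. Condition (A2) says that $\chi/\log L\to\infty$. Hence
$$\mathsf E[e^{k\Xi};\,|\Theta|>1/k]\le4e^{-(\chi-1)/2}\le C\chi^{-2}e^{-\chi/4}=\frac{L^3}n\,o(L^{-2})=o(L/n).$$

On $\{|\Theta|\le1/k\}$, Taylor's theorem gives $(1+\Theta)^\lambda-1-\lambda\Theta\le Ck^2\Theta^2$. Combining the two events with (A.4),
$$\mathsf E(1+\Theta)^\lambda\le1+\lambda\mathsf E\Theta+o(L/n).$$
Finally, $H_{i-1}=H^*(1+\mathsf E\Theta)$, and convexity gives $(1+\mathsf E\Theta)^\lambda\ge1+\lambda\mathsf E\Theta=1+o(1)$. Dividing proves (A.2). ∎

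### A.2 Exceedance counts

Call $A\subset\mathbb R^2$ *regular* if it has the following properties.

1. It is a union of at most $m$ disjoint rectangles, possibly unbounded, whose sides have length at least $L^{-1/2}$.
2. It contains, or is disjoint from, $\{(x,u):|x|>2\sqrt L\}$.
3. For each $x$, the function $1_A(x,u)$ is constant on $u>M\sqrt L$ and on $u<-M\sqrt L$.

The empty set is regular. If $t(u)\ge0$ is constant on the grid intervals, then for large $m$ the set
$$A[t]=\{(x,u):G(|x|)\le t(u)\}\cup\{(x,u):|x|\ge2\sqrt L\}$$
is regular. For $s\in\mathcal S_0$,
$$\Pr(\Gamma_s\in A[t])\le\mathsf Et(\nu(s)+\zeta')+m^{-2}.\tag{A.5}$$

**Lemma 4.** *Let $0<\eta\le1/48$ and $h=\eta/\sqrt L$. For each regular $A$ there are $(C/h)$-smooth functions $g,\tilde g$ such that*
$$|1_A(y)-g(z)|\le C\tilde g(z)\quad\text{if }|y-z|\le h,\qquad \mathsf E\tilde g(\Gamma)\le C\eta\Pr(\Gamma\in A)+Cm^{-3}.$$
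*Here $\Gamma$ is any normal vector with identity covariance, and $C$ is absolute.*

*Proof.* Let $Y$ have density proportional to $\exp\{-(1+|y|^2)^{1/2}\}$ on $\mathbb R^2$. Let $d(z)$ be the distance from $z$ to $\partial A$, taken to be infinite if $\partial A$ is empty. Put
$$\psi(z)=e^{-d(z)/(2h)},\qquad g(z)=\Pr(z+hY\in A),\qquad \tilde g(z)=\mathsf E\psi(z+hY).$$
The first three derivatives of the density are bounded by a constant times the density, which gives the smoothness. Since $d$ is $1$-Lipschitz and $\mathsf Ee^{|Y|/2}<\infty$, we have $\psi/C\le\tilde g\le C\psi$.

The first inequality is immediate if $d(z)\le h$. Otherwise $1_A(y)=1_A(z)$, and
$$|1_A(z)-g(z)|\le\Pr\{h|Y|\ge d(z)\}\le C\psi(z).$$

For the second inequality, let $X\sim N(c,1)$, and let $x_0$ be an endpoint of an interval $E$ of length at least $L^{-1/2}$. We claim that
$$\mathsf Ee^{-|X-x_0|/(4h)}\le C\eta\Pr(X\in E)+2m^{-4}.\tag{A.6}$$
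If $|x_0-c|>6\sqrt L$, the left side is at most $G(3\sqrt L)+e^{-3\sqrt L/(4h)}\le2m^{-4}$. Otherwise, with $\phi$ the standard normal density, the density of $X$ at $x_0+v$ is at most $\phi(x_0-c)e^{6\sqrt L|v|}$. The left side is then at most $16h\phi(x_0-c)$, while $\Pr(X\in E)\ge e^{-7}L^{-1/2}\phi(x_0-c)$. This proves (A.6).

The boundary of $A$ lies in the union of the edges of its rectangles. Thus $\psi$ is at most the sum of the analogous functions for these edges. For an edge $\{x_0\}\times J$ of $E\times J$, that function is at most
$$e^{-|z_1-x_0|/(4h)}\,e^{-\mathrm{dist}(z_2,J)/(4h)}.$$
The coordinates of $\Gamma$ are independent. Applying (A.6) at $x_0$ and at the finite endpoints of $J$ bounds the expectation by $C\eta\Pr(\Gamma\in E\times J)+Cm^{-4}$. Horizontal edges are treated in the same way. Sum over the at most $4m$ edges. ∎

**Lemma 5.** *Suppose (A1) and (A2) hold. For nonrandom regular sets $A_s$, put*
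$$N=\sum_s1\{(T(s),U(s))\in A_s\},\qquad \Lambda=\sum_s\Pr(\Gamma_s\in A_s).$$
*Fix $\epsilon,c_1>0$. The following bounds hold for large $m$, uniformly in the sets.*

*(a) If $\Delta\ge1$ and $Q(\Delta)=o(L^{-2})$, then $\Pr\{\mathcal E,\ |N-\Lambda|>\epsilon(\Lambda+\Delta)\}\le m^{-c_1}$.*

*(b) Uniformly in $x\ge\max(1,\Lambda)$, we have $\Pr(\mathcal E,\ |N-\Lambda|>\epsilon x)\le C_\epsilon D(\rho)/x+o(1/\log L)$.*

*(c) For each $s$, we have $\Pr\{\mathcal E,\ (T(s),U(s))\in A_s\}\le C\{\Pr(\Gamma_s\in A_s)+m^{-3}\}$.*

*Proof.* On $\mathcal E$, there is a point $y_s$ within $C\delta$ of $W(s)$ such that $1_{A_s}(y_s)=1_{A_s}(T(s),U(s))$. There are three cases.

- If $|T^\circ|>3\sqrt L$, then $|T|>2\sqrt L$. Take $y_s=W(s)$ and use property 2.
- If $|T^\circ|\le3\sqrt L$ and $|U^\circ|>(M+1)\sqrt L$, then $U$ has the sign of $U^\circ$ and $|U|>M\sqrt L$. Take $y_s=(T,U^\circ)$ and use property 3.
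- Otherwise take $y_s=(T,U)$.

Fix a small $\eta$, and take $g_s,\tilde g_s$ from Lemma 4. For large $m$, $C\delta\le h$. The covariance of $W(s)$ is the identity. Lemma 2, with Gaussian summands and $\gamma=0$, therefore gives
$$\mathsf Eg_s(W(s))=\{1+o(1)\}\mathsf Eg_s(\Gamma_s)$$
uniformly, and the same holds for $\tilde g_s$. Lemma 4 with $y=z$ gives $|\mathsf Eg_s(\Gamma_s)-\Pr(\Gamma_s\in A_s)|\le C\mathsf E\tilde g_s(\Gamma_s)$. Since $1_{A_s}(y_s)\le g_s(W(s))+C\tilde g_s(W(s))$ on $\mathcal E$, part (c) follows.

Let $H=\sum_sg_s(W(s))$ and $\tilde H=\sum_s\tilde g_s(W(s))$. The same facts give $|\mathsf EH-\Lambda|+\mathsf E\tilde H\le C(\eta\Lambda+m^{-2})$. Thus, on $\mathcal E$,
$$|N-\Lambda|\le|H-\mathsf EH|+C|\tilde H-\mathsf E\tilde H|+C(\eta\Lambda+m^{-2}).\tag{A.7}$$
Taking $\eta$ small and applying Lemma 3 to $H$ and $\tilde H$ proves (a).

For (b), suppose $\max_d|\Sigma_d(s,l)|\le\rho$. Apply Lemma 2 in $\mathbb R^4$ to $(W(s),W(l))$ and to the pair in which $W(l)$ is replaced by an independent copy. Here $\gamma=O(\rho)$, so
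$$|\mathrm{Cov}\{g_s(W(s)),g_l(W(l))\}|\le C_\eta(L\rho+L^{3/2}/\sqrt n)\,\mathsf Eg_s(W(s))\,\mathsf Eg_l(W(l)).$$
The factor in parentheses is $o(1/\log L)$ by (A2). For each $s$ there are at most $D(\rho)$ remaining covariances, and each is at most $\mathsf Eg_s(W(s))$. Hence
$$\mathrm{Var}\,H\le D(\rho)\mathsf EH+o(1/\log L)(\mathsf EH)^2,$$
and likewise for $\tilde H$. Chebyshev's inequality and (A.7) prove (b). ∎

### A.3 Proof of Theorem 1

Fix a small $\eta>0$. For $\mathcal C=I\times J$, put
$$\Lambda_f(\mathcal C)=\sum_{s\in I}\bar f(\mu(s))\Pr\{\nu(s)+\zeta'\in J\}.$$
Apply Lemma 5(a) with $A_s=E_k\times J$ on $I$ and $A_s=\emptyset$ elsewhere. There are $O(m^KL^2)$ choices of cell and step. By (3.1), the values of $\Lambda$ for the steps in one cell sum to at most $\Lambda_f(\mathcal C)/c_f$. A union bound shows that, with probability tending to one,
$$|\hat N(\mathcal C)-\Lambda_f(\mathcal C)|\le C\eta\{\Lambda_f(\mathcal C)+\Delta\}\qquad\text{for all cells}.\tag{A.8}$$
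The positive part does not increase the error, since $\Lambda_f\ge0$. As $\sum_jt_j\Lambda_f(\mathcal C_j)=V(t)+B(t)$, we obtain (4.3).

Next apply Lemma 5(a) with $A_s=A[y'1_J]$ on $I\cap\mathcal S_0$ and $A_s=\emptyset$ elsewhere. Let $y'$ range over the $O(L)$ numbers $(1+\eta)^{-j}$, $j\ge0$, that are at least $m^{-2}$. By (A.5) and (3.1), $\Lambda\le y'\Lambda_f(\mathcal C)+1/m$.

Every $y\in[0,1]$ has such a $y'$ with $y\le y'\le(1+\eta)(y+m^{-2})$. Also $\Lambda_f\le Cm$. Hence, with probability tending to one, for all cells and all $y$,
$$\begin{aligned}|\{s\in I\cap\mathcal S_0:U(s)\in J,\ p(s)\le y\}|&\le(1+\eta)^2y\Lambda_f(\mathcal C)+2\eta\Delta\\&\le(1+C\eta)y\hat N(\mathcal C)+C\eta\Delta.\end{aligned}$$
The last step uses (A.8). Summing over the cells of $t$ proves (4.2). ∎

### A.4 Proof of Theorem 2

We first treat $\mathcal R_0$ by the argument of Benjamini and Yekutieli (2001). By Lemma 5(c) and (A.5), $\Pr\{\mathcal E,\,p(s)\le y\}\le C(y+m^{-2})$ for null $s$. If $s\in\mathcal R_0$ and $2^{j-1}<|\mathcal R_0|\le2^j$, then $p(s)\le\alpha_02^j/m$. Thus
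$$\mathsf E\{\mathrm{FDP}(\mathcal R_0)1_{\mathcal E}\}\le Cm\sum_{j=0}^{\lceil\log_2m\rceil}2^{-j}\Big(\frac{\alpha_02^j}m+m^{-2}\Big)\le C(\alpha_0L+1/m)\to0.\tag{A.9}$$

If (4.2) holds and $\hat\Delta\ge\Delta$, admissibility gives $|\mathcal R(\hat t)\cap\mathcal S_0|\le(1+\epsilon)\alpha|\hat{\mathcal R}|$. Since $\mathcal R_0\subset\hat{\mathcal R}$,
$$\mathrm{FDP}(\hat{\mathcal R})\le(1+\epsilon)\alpha+\mathrm{FDP}(\mathcal R_0).$$
This proves the FDP statement. The FDR statement follows because $\mathrm{FDP}\le1$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $V,\Psi,B,q$ for the values at $t$. The hypothesis of (a) gives $V+\Psi\le\Psi/(1-\alpha')$, and (A3) gives $q\Delta=o(\Psi)$.

Apply Lemma 5(a) with $A_s=A[t(s,\cdot)]$, for which $\Lambda\ge V+\Psi$. A location with $|T(s)|\ge2\sqrt L$ has $p(s)\le m^{-2}\le\alpha_0/m$, so it belongs to $\mathcal R_0$. Therefore
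$$|\mathcal R(t)\cup\mathcal R_0|\ge N\ge V+\Psi-o_P(\Psi).$$
By (4.3), $\hat V(t)+q\hat\Delta\le V+B+o_P(\Psi)$. Since $\alpha'<\alpha$, the surface $t$ is admissible with probability tending to one. It follows that
$$\hat\Psi(\hat t)\ge\Psi-B-o_P(\Psi).$$

By (4.2) and (A.9),
$$|\hat{\mathcal R}\cap\mathcal S_1|\ge\hat\Psi(\hat t)-o_P(1)|\hat{\mathcal R}|.$$
Admissibility gives $|\hat{\mathcal R}|\le\hat\Psi(\hat t)/(1-\alpha)$. The right side above is thus at least $\{1-o_P(1)\}\hat\Psi(\hat t)$, which proves (a).

In (b), the inequality $F_s(y)\ge y$ gives $B\le\kappa\Psi$. Apply (a) with $\alpha'=\alpha-\kappa$ and take expectations. ∎

*Proof of Corollary 1.* For (a), choose a grid point $u$ within $L^{-1/2}$ of $\sqrt{2r'L}-L^{1/4}$. Take the single cell $I\times(u,\infty)$ with height $G(\sqrt{2rL}-L^{1/4})$. Then
$$\Psi\sim|\mathcal S_1|,\qquad V\le m^{\gamma_2-r-r'+o(1)}=o(\Psi),\qquad B\le\bar f(\sqrt{2rL})|\mathcal S_1|=o(\Psi).$$
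Theorem 3(a) applies.

For (b), choose $r<r''<1-\gamma_1$ and put $y=m^{-r''}$. By Lemma 5(a), with probability tending to one at least $m^{1-r''}/2$ null $p$-values are at most $y$. This number is of larger order than $|\mathcal S_1|$, so (1.1) forces $\Pr(\hat t_0<Cy)\to1$. On that event, every rejected $p$-value is at most $C^2y$. Since $F_s(C^2y)\to0$ on $\mathcal S_1$ and $\Delta=o(|\mathcal S_1|)$, Lemma 5(a) shows that only $o_P(|\mathcal S_1|)$ signals have such $p$-values. ∎

### A.6 Proof of Theorem 4

We work within $\mathcal S_0$. Choose $M$ so that $\max|\nu(s)|\le(M-1)\sqrt L$. Let $w'(s,u)$ be the supremum of $w(s,\cdot)$ over the grid interval containing $u$, and put
$$\Lambda_w=\sum_{s\in\mathcal S_0}\mathsf Ew'(s,\nu(s)+\zeta').$$
Then $w'\ge w$, and $w'-w\le K/\sqrt L$ on the bounded intervals. By (A1) and the Berry–Esseen theorem, $U(s)-\nu(s)$ converges to $N(0,1)$ uniformly over null $s$. Since $w$ is Lipschitz and lies in $[1/K,K]$, we get $\Lambda_w=\{1+o(1)\}\sum_{\mathcal S_0}\mathsf Ew(s,U(s))$.

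The inequality defining $\hat t_0$ holds at $\hat t_0$ itself, because the rejection count is nondecreasing. Thus (A4) gives
$$\hat t_0\Lambda_w\le\{\alpha+o_P(1)\}\max(R,1).\tag{A.10}$$

Fix $\eta\in(0,1)$ and $\omega\ge1$. Put $x_j=\omega D_0(1+\eta)^j$ and $y_j=x_j/\Lambda_w$, for $j=0,1,\ldots$ up to the first index with $y_j\ge2$. There are $O(L)$ indices. Let $N_j$ be the count for the sets $A[y_jw'(s,\cdot)]$. By (A.5), its $\Lambda$ is at most $x_j+1/m$.

We bound the probability that $N_j>(1+\eta)x_j$ for some $j$.

- There are $O(\log L)$ indices with $x_j\le D_0/\rho$. By Lemma 5(b) with $x=2x_j$, they contribute at most $C_\eta\sum_jD_0/x_j+o(1)\le C_\eta/\omega+o(1)$.
- For the other indices, use Lemma 5(a) with $\Delta=D_0/\rho$, which (4.1) permits. They contribute $o(1)$.

Suppose that no such $j$ exists, and that $\hat w(s)\le(1+\eta)w(s,U(s))$ on $\mathcal S_0$. Take the least $j$ with $y_j\ge(1+\eta)\hat t_0$. The number of false rejections is at most
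$$N_j\le(1+\eta)^3\hat t_0\Lambda_w+2\omega D_0.$$
By (A.10) and $R/D_0\to\infty$, for each $\epsilon>0$,
$$\limsup\Pr\{\mathrm{FDP}>(1+\eta)^3\alpha+\epsilon\}\le C_\eta/\omega.$$
Let $\omega\to\infty$ and then $\eta\to0$. ∎

### A.7 Proofs of Lemma 1 and the propositions

*Proof of Lemma 1.* For $a>0$, let
$$f_0(x)=\int_{-1}^1(1-|y|)e^{a^2y^2/2}\cos(axy)\,dy.$$
Then $\bar f_0(\mu)=\{\sin(a\mu/2)/(a\mu/2)\}^2$. The function $f_0$ is continuous and vanishes at infinity. Choose a step function $f_1$, supported in some $[-x_0,x_0]$, with $\|f_1-f_0\|_\infty\le\eta$. For $x_1>x_0+1$, put
$$f_2=f_1+4\eta1_{[-x_1,x_1]},\qquad P_\mu=\Pr(|\mu+\zeta|\le x_1).$$

If $|\mu|\le x_1$, then $P_\mu\ge1/3$, so $\bar f_2(\mu)\ge\bar f_0(\mu)+\eta P_\mu$. If $|\mu|>x_1$, then
$$\frac{\Pr(|\mu+\zeta|\le x_0)}{P_\mu}\le\frac{2x_0\phi(|\mu|-x_0)}{\phi(|\mu|-x_1+1)}\le2x_0e^{-(x_1-x_0-1)^2/2}.$$
For large $x_1$ this gives $|\bar f_1(\mu)|\le\eta P_\mu$, so $\bar f_2(\mu)\ge\eta P_\mu$ again.

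Thus $f=f_2/\bar f_2(0)$ is a null score. Since $\bar f_2(0)\ge1$, we have $\bar f(\mu)\le4/(a\mu_0)^2+5\eta$ for $|\mu|\ge\mu_0$. Take $a$ large and $\eta$ small. ∎

*Proof of Proposition 1.* The mechanism is the skewness effect of Liu and Shao (2014). Let all hypotheses be null. Take independent coordinates $Z_{i,1}(s)\sim\mathrm{Exp}(1)-1$ and $Z_{i,2}(s)\sim N(0,1)$. Let $e_1=(1,1)/\sqrt2$, $e_2=(-1,1)/\sqrt2$, $\nu=0$ and $(T,U)=W$. Then (A1) holds for a suitable $K$, and (A3) holds by (4.1).

Each $T(s)$ is a standardized sum of $n_1$ independent, identically distributed variables with third moment $2^{-1/2}$ and a finite exponential moment. For $z=z_0n_1^{1/6}$ with $z_0>0$ fixed, Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$\frac{\Pr\{T(s)>z\}}{1-\Phi(z)}\to\exp\{z_0^3/(6\sqrt2)\}.$$

Take the single cell $\mathcal S\times\mathbb R$ with height $y=G(z)=m^{-o(1)}$. Its rejection count is binomial. If $z_0$ is large enough, this count exceeds $2\|f\|_\infty my/\alpha$ with probability tending to one. Meanwhile, for large $m$,
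$$\hat V+\hat\Delta\le\|f\|_\infty my+1/\rho\le2\|f\|_\infty my.$$
The surface is then admissible and has $\hat\Psi>0$. So NAPS rejects something, and its FDP equals one. ∎

*Proof of Proposition 2.* Put $Z_{i,d}=(Y_{i,d}-\beta_d)/\sigma_d$. We use the following case of Kuchibhotla and Chakrabortty (2022, Theorem 3.1). For independent centered $\xi_i$ with $\mathsf E\exp(|\xi_i/K'|^{1/2})\le2$,
$$\Pr\Big\{\Big|n^{-1}\sum_{i=1}^n\xi_i\Big|>CK'\big(\sqrt{x/n}+x^2/n\big)\Big\}\le2e^{-x}.$$
Apply it with $x=3L$ to the coordinates of $Z_{i,d}$ and to their centered pairwise products. Since $L^3=o(n)$, with probability tending to one,
$$\max_{s,d}|\hat\sigma_d^2(s)/\sigma_d^2(s)-1|+\max_{s,l,d}|\hat\Sigma_d(s,l)-\Sigma_d(s,l)|\le C\sqrt{L/n}.\tag{A.11}$$

(a) At each location, put $v_d=\sigma_d^2/n_d$, $a_d=\{v_d/(v_1+v_2)\}^{1/2}$ and $X_d=\bar Y_d/\sqrt{v_d}$. With true variances, (3.2) becomes
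$$T^\circ=a_1X_1-a_2X_2,\qquad U^\circ=a_2X_1+a_1X_2.$$
This has the form in (A1), with $e_1=(a_1,a_2)$ and $e_2=(-a_2,a_1)$. On the event (A.11), estimating the variances multiplies $T^\circ$, and each of the two terms of $U^\circ$, by $1+O(\sqrt{L/n})$. Also $X_1^2+X_2^2=(T^\circ)^2+(U^\circ)^2$. So (A1) holds with $\delta=CL/\sqrt n=o(L^{-1/2})$.

(b) The function $Q$ is nonincreasing, equals one at $\Delta=1$, and tends to zero at infinity. It is continuous, because $Q(\Delta')\ge(\Delta/\Delta')^2Q(\Delta)$ for $\Delta'>\Delta$. Choose $\Delta$ with $Q(\Delta)=8\rho$, and a nonrandom pair $(d,c)$ attaining this value.

The variables $\xi_i=c^{\mathsf T}Z_{i,d}$ have variance $8\rho$. Their tenth moments are bounded, since $\|c\|_1\le1$. Hölder's inequality gives
$$\mathsf E\xi_i^4\le(\mathsf E\xi_i^2)^{3/4}(\mathsf E\xi_i^{10})^{1/4}\le C\rho^{3/4}=o(n\rho^2),$$
where the last step uses (A2). By Chebyshev's inequality, the sample variance of the $\xi_i$ is $8\rho\{1+o_P(1)\}$.

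Suppose that $\hat\Delta<\Delta$ and that all ratios $\hat\sigma_d^2/\sigma_d^2$ are at most two. The vector $c'_s=c_s\hat\sigma_d(s)/\{\sqrt2\sigma_d(s)\}$ then has $\|c'\|_1\le1$ and $\|c'\|_\infty\le1/\hat\Delta$. By (3.3) and the sample version of (4.1), the same sample variance equals $2c'^{\mathsf T}\hat\Sigma_dc'\le4\rho$. This event has vanishing probability. Together with (A.11), this gives $\Pr(\hat\Delta<\Delta)\to0$.

(c) Here $\sqrt{L/n}=o(\rho)$. On the event (A.11), a sample correlation larger than $\rho$ in absolute value has a population value larger than $\rho/2$ in absolute value. ∎
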